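# Tile Combinations for Packing Equal Circles in a Unit Square – Sharp Bounds for Tiles of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computer-aided optimality proofs for packing $n$ equal circles in a square cut the square into tiles and list the tile combinations that cannot be eliminated. We determine how short these lists can be when the tiles may have any shape and elimination is perfect. Consider a list enclosing all packings within a relative error $K/\sqrt n$ of the optimum, where $K$ is a large constant. For every non-overlapping tiling it has $\exp(\Omega(n^{2/3}))$ entries, and a randomly perturbed grid attains this order. For overlapping regions the sharp order is $\exp(\Theta(\sqrt n\log n))$. With the exact optimum as cut-off value, the same orders hold for the placements of $\lceil n/r\rceil$ points in a strip of width $1/r$. This is proved for all large $n$ if $r\ge3$ is fixed, and for a positive proportion of $n$ if $r=2$.

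**Keywords:** circle packing, branch-and-bound methods, tiling, metric entropy

**AMS Subject Classification:** 52C15, 52C26, 65G30, 90C57

## 1. Introduction

Packing $n$ equal circles into a square as densely as possible amounts to determining
$$f_n^*=\max_{x_1,\dots,x_n\in[0,1]^2}\ \min_{i<j}|x_i-x_j|.$$
Computer-aided solutions [3, 12] cut the square into *tiles*, each too small to hold two points of a good packing, and examine the combinations of $n$ tiles. The isodiametric inequality forces more than $1.1n$ tiles for large $n$, so there are $\exp(\Omega(n))$ combinations. More economical tilings, such as Tolmachev's recent ones [17], only lower the base of this exponential.

Markót [9] settled $n=28$ by eliminating combinations on a part of the square and extending only the survivors. About $3.8\cdot10^6$ subproblems replaced $5.3\cdot10^{10}$. The approach has since reached $n=30$ [11] and $n=33$ [10]. These papers report the numbers of survivors for particular instances. We know of no published asymptotic estimate of them.

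We ask what can be gained by choosing the tiles and the elimination tests in the best possible way. A combination that really contains a good packing survives every test. We prove a lower bound on the number of such combinations for all tilings, and construct a tiling that attains its order. We then do the same for arbitrary overlapping regions.

## 2. Complete lists and the main results

A *$d$-packing* is a finite set with mutual distances at least $d$. A *region* is a set of diameter less than $d$, and a *combination* is a finite set of regions. A combination *encloses* a packing if the points can be matched bijectively to regions containing them. A list of combinations is *complete for $(R,m,d)$* if every $m$-point $d$-packing in the rectangle $R$ is enclosed by one of its entries.

A *tiling* is a finite family of regions with disjoint interiors whose union is the square, each region being the closure of its interior. Tiles need not be congruent, convex or connected, and their number is unrestricted.

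The output sets of [9] on the first $j$ columns are complete for the corresponding strip and $d=f_n^*$, because only placements worse than a known packing are discarded. The first of them concerns 14 of the 28 points in half of the square, and has 17 803 entries.

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**THEOREM 1.** *There are absolute constants $K,c,C$ such that the following holds for large $n$. Let $K/\sqrt n\le\eta\le1/2$ and $d=(1-\eta)f_n^*$, and consider lists complete for $([0,1]^2,n,d)$.*

*(a) For every tiling, a complete list of tile combinations has at least $\exp(cn\eta^{2/3})$ entries. There is a tiling by convex polygons in which at most $\exp(Cn\eta^{2/3})$ combinations enclose an $n$-point $d$-packing.*

*(b) Every complete list, with arbitrary regions, has at least $\exp(cn\eta\log(1/\eta))$ entries. There is one with at most $\exp(Cn\eta\log(1/\eta))$ entries whose regions are axis-parallel squares of side $0.7d$ centred in $(d/2)\mathbb Z^2$.*

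The next theorem involves no tolerance.

**THEOREM 2.** *Fix an integer $r\ge2$, and consider lists complete for $([0,1/r]\times[0,1],\lceil n/r\rceil,f_n^*)$. Constants may depend on $r$.*

*For all large $n$, the two constructions of Theorem 1 give complete lists of length at most $\exp(Cn^{2/3})$ and $\exp(C\sqrt n\log n)$, respectively.*

*For all large $n$ if $r\ge3$, and for a set of $n$ of density greater than $1/7$ if $r=2$, every complete list has length at least*

*(a) $\exp(cn^{2/3})$ if its regions are the tiles of a tiling;*

*(b) $\exp(c\sqrt n\log n)$ if its regions are arbitrary;*

*(c) $\exp(cn^{3/4})$ if its regions are the tiles of a uniform rectangular grid.*

Part (c) is included for comparison. It shows that the tiling constructed here has a smaller exponent than every grid of the kind used in [9].

In the proofs we rescale so that $d=1$ and the square has side $L=1/d$. "Packing" then means 1-packing. We identify the plane with $\mathbb C$, write $D(z,t)$ for a closed disc, and put
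$$\omega=e^{i\pi/3},\qquad \Lambda=\mathbb Z+\mathbb Z\omega,\qquad \delta=2/\sqrt3.$$
By Oler's inequality [13], a packing in an $a\times b$ rectangle has at most
$$\delta ab+a+b+1\tag{1}$$
points. By averaging, some translate of $\Lambda$ has at least $\delta ab$ points there. Hence $L_n=1/f_n^*$ satisfies
$$\delta L_n^2\le n\le\delta L_n^2+2L_n+1.\tag{2}$$

## 3. Lower bounds

### 3.1. Placing points on tile boundaries

Fix a tiling, and let $B$ be the closed set of points belonging to at least two tiles. Every unit segment in the square meets $B$, since it is connected and lies in no single tile.

**LEMMA 1.** *(a) Suppose that an $m$-point packing in $R$ has $h$ points in $B\cap\operatorname{int}R$, each at distance greater than 1 from all its other points. Then a list of tile combinations complete for $(R,m,1)$ has at least $2^h$ entries.*

*(b) If $R$ contains a packing of $m+k$ points, then any list complete for $(R,m,1)$ has at least $\binom{m+k}{k}$ entries.*

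*Proof.* (a) For each of the $h$ points choose two tiles containing it. Neither contains another point of the packing. Move each such point slightly into the interior of one of its two tiles, which leaves the other empty. The resulting $2^h$ packings need different combinations.

(b) A region contains at most one of the $m+k$ points. So a combination encloses at most one of their $m$-subsets. ∎

We therefore want a dense packing with many points in $B$, although almost nothing is known about $B$. The next lemma provides the means. Its variance formula for a random lattice goes back to Kendall [7]. Fourier estimates on the circles through lattice points were used by Kolountzakis and Wolff [8] for the Steinhaus problem.

Let $\Gamma=e^{i\theta}(\Lambda+t)$, with $\theta$ and $t\in\mathbb C/\Lambda$ independent and uniform.

**LEMMA 2.** *Let $\ell\ge2$, and let a closed set $B$ meet every horizontal unit segment in $D(z,\ell)$. With probability at least an absolute constant $c_0>0$, some point of $\Gamma$ is within $\ell^{-2}$ of $B\cap D(z,\ell)$.*

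*Proof.* Take $z=0$ and $N=\lfloor\ell/2\rfloor$. For $j=0,\dots,N-1$ and $y\in[0,N]$, let $b_j(y)$ be the leftmost point of $B$ on $[j,j+1]\times\{y\}$. This is a Borel function of $y$. Let $\mu$ be the sum of the images of Lebesgue measure under the $b_j$. It has mass $N^2$, is supported in $B\cap D(0,\ell)$, and satisfies $\mu(D(w,a))\le2a(2a+2)$. Thus, for $\rho\ge1$,
$$\int_{|\xi|\le\rho}|\hat\mu|^2\le C\rho^2\iint e^{-\pi\rho^2|x-y|^2}d\mu(x)\,d\mu(y)\le C\rho\ell^2.\tag{3}$$
The same bound holds for $\ell^{-1}\nabla\hat\mu$, whose components are Fourier transforms of measures dominated by $C\mu$.

Let $\sigma(a)$ and $\sigma_1(a)$ be the means over $|\xi|=a$ of $|\hat\mu|^2$ and of $|\hat\mu|^2+\ell^{-2}|\nabla\hat\mu|^2$. From $|\sigma'|\le\ell\sigma_1$ and (3) we get
$$\sigma(a)\le2\ell\int_a^{a+1/\ell}\sigma_1,\qquad\int_\rho^{3\rho}\sigma_1\le C\ell^2.\tag{4}$$

The dual lattice $\Lambda^*$ has $6g(k)$ points with $|\xi|^2=4k/3$, where $g(k)=\sum_{j\mid k}\chi(j)$ and $\chi$ is the non-principal character modulo 3. Shiu's theorem [14] states, in particular, that a non-negative multiplicative function bounded by the divisor function satisfies
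$$\sum_{x-y<k\le x}g(k)\le\frac{Cy}{\log x}\exp\sum_{p\le x}\frac{g(p)}p\qquad(x\ge2,\ x^{1/6}\le y\le x).$$
Here $g(p)=1+\chi(p)$, so the right side is $O(y)$. Consequently, an annulus of width $1/\ell$ centred at the origin contains at most $C(\rho/\ell+\rho^{1/3})$ points of $\Lambda^*$ with $\rho\le|\xi|<2\rho$. By (4),
$$\sum_{\xi\in\Lambda^*,\ \rho\le|\xi|<2\rho}\sigma(|\xi|)\le C\ell^3(\rho/\ell+\rho^{1/3}).$$

Rescale a fixed smooth radial probability density to obtain $\varphi$ supported in $D(0,\ell^{-2})$. Put $X=\delta^{-1}\sum_{x\in\Gamma}(\mu*\varphi)(x)$. Then $\mathbb EX=N^2$, and Parseval's formula in $t$ gives
$$\operatorname{Var}X=\sum_{\xi\in\Lambda^*\setminus0}\sigma(|\xi|)|\hat\varphi(\xi)|^2\le C\ell^3\sum_{\rho=1,2,4,\dots}\frac{\rho/\ell+\rho^{1/3}}{(1+\rho/\ell^2)^2}\le C\ell^4.$$
Therefore $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c_0$. ∎

**LEMMA 3.** *Let $\ell\ge2$, and let $F$ be a subsquare of side $w\ge10\ell$ of the tiled square. Then $F$ contains at least $\delta w^2-C(w+w^2\ell^{-3})$ points with mutual distances greater than 1, of which at least $cw^2\ell^{-2}$ lie in $B\cap\operatorname{int}F$.*

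*Proof.* Put $s=1+4\ell^{-3}$, and choose at least $cw^2\ell^{-2}$ disjoint discs $D(z_j,4\ell)$ in $F$. Apply Lemma 2 to $B/s$ and take expectations. For some $\Gamma$ and a proportion at least $c_0$ of the indices $j$, there are $x_j\in s\Gamma$ and $b_j\in B\cap D(z_j,s\ell)$ with $|x_j-b_j|\le2\ell^{-2}$. Summing over these indices, set
$$u(x)=\sum_j(b_j-x_j)\max(0,1-|x-x_j|/\ell).$$
The summands have disjoint supports, so $u$ has Lipschitz constant at most $2\ell^{-3}$. The points $x+u(x)$ with $x\in s\Gamma\cap F$ lie in $F$ and include the $b_j$. Their distances are at least $s(1-2\ell^{-3})>1$, and there are at least $\delta(w-2)^2/s^2$ of them. ∎

### 3.2. The whole square

*Proof of the lower bounds in Theorem 1.* Here $L_n=(1-\eta)L$. For large $K$, (2) gives $n\le\delta L^2-\eta L^2$. Apply Lemma 3 with $w=L$ and $\ell=C_0\eta^{-1/3}$. If $C_0$ and $K$ are large, we obtain at least $n$ points. Keep $n$ of them, including $cn\eta^{2/3}$ points of $B$. Lemma 1(a) proves (a). Lemma 1(b) with $k=\lfloor\eta L^2\rfloor$ proves (b). ∎

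### 3.3. Strips with the exact cut-off value

Now let $L=L_n$, $W=L/r$, $R=[0,W]\times[0,L]$ and $m=\lceil n/r\rceil$.

**LEMMA 4.** *The rectangle $R$ contains a packing of at least $m+cL$ points for all large $n$ if $r\ge3$, and for a set of $n$ of density greater than $1/7$ if $r=2$.*

*Proof.* For $r\ge3$ we use Molnár's strip packing (see [6]). Turn the strip horizontal, and write $W=j\sqrt3/2+\sin\phi$ with $j$ an integer and $0\le\phi<\pi/3$. Take the triangle of points of $\Lambda$ with vertices $0,j,j\omega$, and an inverted copy with lowest vertex $j+e^{i\phi}$. Repeat both with period $j+2\cos\phi$.

The facing rows of consecutive triangles lie on lines at least $\sqrt3/2$ apart. Up to reflection, points of these rows differ by $e^{i\phi}+k\omega^2$ with $k\in\mathbb Z$, and the squared length of this vector is at least $1+k^2-|k|\ge1$. Translates of one triangle are at least $2\cos\phi\ge1$ apart. So this is a packing. Its number of points per unit length is
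$$\frac{(j+1)(j+2)}{j+2\cos\phi}=\delta W+3-2\cos\phi-\delta\sin\phi+O(1/j).$$
Since $3-4/\sqrt3>0.69$, some section of length $L$ holds at least $\delta WL+0.69L$ points. By (2), $m\le\delta WL+2L/3+2$.

For $r=2$, let $x>0$ solve $\delta x^2+2x+1=n$, so that $x\le L$. Put $\alpha=1-\{x/\sqrt3\}$ and $\beta=1-\{2x\}$. A hexagonal lattice with vertical rows places at least
$$\tfrac12(x/\sqrt3+\alpha)(2x+\beta)\ge\frac{n-1}2+\Big(\alpha+\frac\beta{2\sqrt3}-1\Big)x$$
points in $[0,x/2]\times[0,x]$. We have $x=\sqrt{n/\delta}-1/\delta+o(1)$, and $a\sqrt n$ is equidistributed modulo 1 for each $a\ne0$. By Weyl's criterion, $(\alpha,\beta)$ is equidistributed in $[0,1]^2$. The triangle where $\alpha+\beta/(2\sqrt3)\ge1.001$ has area greater than $0.143>1/7$. ∎

*Proof of the lower bounds in Theorem 2.* Take a packing of $m+k$ points from Lemma 4, with $k$ of order $L$. Lemma 1(b) gives (b).

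For (a), choose an axis-parallel square $F\subset\operatorname{int}R$ of side $w=\varepsilon k$. Delete the points in the concentric closed square of side $w+2$. By (1), there are at most $\delta w^2+Cw$ of them. Insert the points of Lemma 3 with $\ell=w^{1/3}$. The net loss is at most $Cw\le k$ if the constant $\varepsilon$ is small. Keep $m$ points, including $cw^{4/3}$ inserted points of $B$, and apply Lemma 1(a).

For (c) we insert a different patch. Let $a\in[1,2]$ be an integer multiple of the column width, and put $\gamma=\sqrt3/(2a)$ and $X=\lfloor\varepsilon\sqrt k\rfloor$. We claim that there are $v\in\Lambda$ and an integer $1\le q\le X$ with
$$1<s:=\frac{|v|}{\gamma q}\le1+\frac C{qX}.\tag{5}$$
Dirichlet's theorem gives positive integers $p$ and $q_0\le X$ with $|\gamma q_0-p|\le1/X$. If $p>\gamma q_0$, take $v=p$ and $q=q_0$. Otherwise $\Delta=\gamma^2q_0^2-p^2$ lies in $[0,2q_0/X]$. Let $t\ge1$ be the largest integer with $t\le X/q_0$ and $t^2\Delta<3$, and take $v=tp+i\sqrt3$ and $q=tq_0$. Either $q\ge X/2$ or $(t+1)^2\Delta\ge3$. In both cases
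$$0<|v|^2-\gamma^2q^2=3-t^2\Delta\le6q/X,$$
which proves (5).

Rotate $s\Lambda$ so that $v$ is vertical. All its abscissae then lie in $(a/q)\mathbb Z$. Let $F$ have side $w=\sqrt{qX^3}\le X^2$. Among the horizontal translates by $0,a/q,\dots,(q-1)a/q$, one has at least $cw^2/q=cX^3$ points in $F$ on vertical grid lines. Inserting it loses at most $C(w+w^2/(qX))\le CX^2\le k$ points. Lemma 1(a) gives (c). ∎

## 4. The local structure of dense packings

Let $P$ be a packing. For $x\in P$, let $V(x)$ be the Voronoi cell of $x$ intersected with $D(x,1/\sqrt3)$. The *waste* of $x$ is $e(x)=\operatorname{area}V(x)-\sqrt3/2$. If $P$ lies in an $a\times b$ rectangle, then
$$\sum_{x\in P}e(x)\le(a+2)(b+2)-|P|/\delta.\tag{6}$$
Call two distinct points *adjacent* if their distance is at most $1.1$. The next lemma is a quantitative form of the classical cell argument [4]. Below, $e_0>0$ is a sufficiently small absolute constant.

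**LEMMA 5.** *Always $e(x)\ge0$. If $e(x)\le e_0$, then exactly six points are adjacent to $x$. They lie within $Ce(x)$ of the respective vertices of a regular hexagon of side 1 centred at $x$.*

*Proof.* Each $y\in P$ with $0<|x-y|<2/\sqrt3$ cuts from the disc a cap of half-angle $\alpha_y=\arccos(\sqrt3|x-y|/2)\in(0,\pi/6]$. The open arcs of these caps are disjoint. Indeed, a common point of two arcs would have squared distances to three points of $P$ summing to less than 1. The three mutual squared distances would then sum to less than 3.

With $\kappa=3\sqrt3/(2\pi)<1$, it follows that
$$3e(x)=(1-\kappa)\Big(\pi-\sum_y\alpha_y\Big)+\sum_y(\sin\alpha_y\cos\alpha_y-\kappa\alpha_y).$$
The first term is non-negative. The function in the last sum is strictly concave and vanishes at $0$ and $\pi/6$, so it is at least $c\min(\alpha,\pi/6-\alpha)$. If $e(x)$ is small, exactly six half-angles are therefore $\pi/6-O(e(x))$. The other half-angles and the gaps between the arcs total $O(e(x))$. This gives the stated distances and directions. ∎

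Next we compare $P$ with a lattice on a large disc. Lattice charts and integral rigidity estimates are familiar from [5, 16]. We need a pointwise estimate, and obtain it from the hard distance constraint.

We use two standard inequalities on a disc, whose constants do not depend on its radius. They are the Sobolev–Poincaré inequality and its analogue for the symmetric gradient [15, Chapter II]:
$$\inf_{a\in\mathbb R}\|\theta-a\|_2\le C\|\nabla\theta\|_1,\qquad\inf_{b\in\mathbb C,\ \beta\in\mathbb R}\|u-b-i\beta z\|_2\le C\|\nabla u+\nabla u^T\|_1.\tag{7}$$

**LEMMA 6.** *Let $x_0\in P$, and let $N\ge10$ be an integer. Suppose that the points in $D(x_0,5N)$ have total waste $E\le e_0$. Then there is a congruent copy $\Gamma$ of $\Lambda$ such that each point of $P$ or $\Gamma$ in $D(x_0,0.8N)$ is within $CE/N$ of the other set.*

*Proof. Step 1: a chart.* Let $H_j$ be the filled lattice hexagon of side $j$ centred at 0. For $j\le4N$ we construct an injective, piecewise affine map $y$ on $H_j$ with $y(0)=x_0$. It sends lattice triangles to triangles of mutually adjacent points of $P$ and preserves orientation.

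Suppose that $y$ is defined on $H_j$. Its vertex images lie in $D(x_0,1.1j)$, so by Lemma 5 each is surrounded by exactly six such triangles. Hence $y$ extends to the six triangles around each boundary vertex, uniquely if $j\ge1$. The extensions at consecutive boundary vertices agree, because their image edge has just one triangle on its outer side. This defines $y$ on $H_{j+1}$.

For a vertex $\lambda\in H_j$ put $e_\lambda=e(y(\lambda))$. Injectivity on $H_j$ gives $\sum e_\lambda\le E$. On the triangles at $\lambda$, the gradient $\nabla y$ is within $Ce_\lambda$ of the rotation by some angle $\theta_\lambda$. The rotations at neighbours $\lambda,\lambda'$ differ by at most $C(e_\lambda+e_{\lambda'})$. Summing along simple paths shows that $\nabla y$ is within $CE<1$ of a single rotation throughout $H_{j+1}$. As $H_{j+1}$ is convex, $y$ is injective there.

*Step 2: a mean square estimate.* Choose all $\theta_\lambda$ in an interval of length $CE$, interpolate them affinely, and work on $D(0,3N)$. Then $\|\nabla\theta\|_1\le CE$. By (7), after rotating $P$ we have $\|\theta\|_2\le CE$. The symmetric part of the rotation by $\theta$ is $(1+O(\theta^2))I$. So $u(z)=y(z)-z$ satisfies
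$$\|\nabla u\|_2\le CE,\qquad\|\nabla u+\nabla u^T\|_1\le C(E+\|\theta\|_2^2)\le CE.$$
By (7), $\|u-b-i\beta z\|_2\le CE$ for some $b$ and $\beta$. The ordinary Poincaré inequality puts $u$ within $CNE$ of a constant in $L^2$, whence $|\beta|\le CE/N$. Replacing $(1+i\beta)z$ by $e^{i\beta}z$ thus costs $O(E^2)$ in $L^2$. After a further rigid motion of $P$ we have $\|u\|_2\le CE$. Since $u$ is piecewise affine,
$$\sum_{\lambda\in\Lambda,\ |\lambda|\le2N}|u(\lambda)|^2\le CE^2.\tag{8}$$

*Step 3: a pointwise estimate.* Let $\lambda_0$ maximize $(2N-|\lambda|)|u(\lambda)|$ over the lattice points with $|\lambda|<2N$. Put $U=|u(\lambda_0)|$ and $h=(2N-|\lambda_0|)/2$. We may assume $U>0$. At lattice points of $D(\lambda_0,h)$ we have $|u|\le2U$.

For a unit lattice step $v$ in this disc, let $\Delta=u(\lambda+v)-u(\lambda)$. The packing condition $|v+\Delta|\ge1$ gives
$$\langle\Delta,v\rangle\ge-|\Delta|^2/2\ge-8U^2.$$
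So $\langle u,v\rangle$ drops by at most $0.08U$ in $J=\lfloor\min(h/2,1/(100U))\rfloor$ steps in direction $v$.

Choose $v$ with $\langle u(\lambda_0),v\rangle\ge\sqrt3U/2$. Then $\langle u(\lambda_0+jv),v\rangle\ge0.78U$ for $0\le j\le J$. Since $v=v\omega+v\bar\omega$, one of these two summands, say $v'$, satisfies $\langle u(\lambda_0+jv),v'\rangle\ge0.39U$ for at least half of the indices $j$. Walking up to $J$ steps in direction $v'$ from these points, we find at least $(J+1)^2/2$ points with $|u|\ge0.3U$.

By (8), $\min(hU/2,1/100)\le(J+1)U\le CE$. For small $e_0$ this means $hU\le CE$. The choice of $\lambda_0$ now gives $|u(\lambda)|\le CE/N$ for $|\lambda|\le N$.

Finally, each point of $P\cap D(x_0,0.8N)$ is within $1/\sqrt3+CE/N<1$ of one of these points $y(\lambda)$, and so equals it. ∎

## 5. Two constructions

Let $L$ be large and $L\le M\le2L^2$. Let $\mathcal P$ be the set of non-empty packings in $[0,L]^2$ with total waste at most $M$.

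**THEOREM 3.** *(a) There is a tiling by convex polygons in which at most $\exp(C(LM)^{2/3})$ combinations enclose a member of $\mathcal P$.*

*(b) All members of $\mathcal P$ are enclosed by a list of at most $\exp(CM\log(2+L^2/M))$ combinations of axis-parallel squares of side $0.7$ centred in $\frac12\mathbb Z^2$.*

This implies the upper bounds of Theorems 1 and 2. By (2) and (6), we may take $M$ of order $\eta L^2$ for the first and of order $L$ for the second.

### 5.1. Describing a packing by blocks

We encode packings by adaptive dyadic subdivision, as in the entropy estimates of Birman and Solomjak [2]. Enclose $[0,L]^2$ in a half-open square whose side is a power of two in $(L,2L]$. Its dyadic subsquares of side at least 1 are called *blocks*. For a block $b$ with centre $z_b$ and side $s$, let $E(b)$ be the total waste in $D(z_b,51s)$. This quantity does not increase from a block to its children, and
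$$\sum_{b\text{ of side }s}E(b)\le CM.\tag{9}$$

Call $b$ *regular* if it meets $P$ and $E(b)\le e_1$, where $e_1\le e_0$. Lemma 6 with $N=10s$ then gives a lattice $\Gamma_b$ that agrees with $P$ on $D(z_b,7s)$ up to an error $C_1E(b)/s$. We fix $e_1$ so that $C_1e_1\le1/20$.

Write $\Gamma_b=p+v\Lambda$, with $|v|=1$ and $p$ nearest to $z_b$. For $0<\tau\le1$, the *$\tau$-anchor* of $b$ is the pair $(p_1,p_2)$ obtained by rounding $(p,p+sv)$ to the grid $(\tau/100)\mathbb Z^2$. It has at most $Cs^2\tau^{-4}$ possible values. Its *reference points* are those of the points
$$p_1+\lambda(p_2-p_1)/s,\qquad\lambda\in\Lambda,\ |\lambda|\le2s,$$
that lie within distance 1 of $b$. Rounding displaces them by less than $\tau/20$. Hence:

(∗) *If $b$ is regular and $E(b)\le e_1s\tau$, then each reference point is within $\tau/10$ of $P$, and each point of $P\cap b$ is within $\tau/10$ of a reference point.*

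**LEMMA 7.** *Let $b,b'$ be regular blocks of sides $s,s'$ that contain equal or adjacent points of $P$. Suppose that $s'/s\in[1/2,2]$, $\tau'/\tau\in[1/4,4]$ and $E(b),E(b')\le E$. Given the blocks, these parameters and the $\tau$-anchor of $b$, the $\tau'$-anchor of $b'$ has at most $C(1+E/(s\tau))^4$ possible values.*

*Proof.* Write $\Gamma_{b'}=p'+v'\Lambda$ as above. For $0\le j\le s'$, the point $p'+jv'$ is close to a point of $P\cap D(z_b,7s)$. It is therefore within $\epsilon\le\min(1/10,CE/s)$ of some $q_j\in\Gamma_b$.

The second differences of the $q_j$ are lattice vectors shorter than 1, so they vanish. Also $|q_1-q_0|\in[0.8,1.2]$. Thus $q_j=p+(\lambda+j\zeta)v$ with $\lambda\in\Lambda$, $|\lambda|\le Cs$ and $\zeta^6=1$.

The anchor of $b$ and the pair $(\lambda,\zeta)$ determine $q_0$ and $q_{s'}$ to within $C\tau$. There are $O(1)$ possible pairs, since $q_0$ is within distance 1 of $z_{b'}$. For each pair, both anchor points of $b'$ lie in known discs of radius $C(\tau+\epsilon)$. ∎

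### 5.2. A perturbed grid

*Proof of Theorem 3(a).* Put $G=(LM)^{2/3}$. Starting at the root, split a block if it meets $P$, has side $s>1$, and has $E(b)>e_1/s$. From the top down, record:

1. for each block reached, whether it is empty, whether it is regular and whether it is split;
2. for each split block, the integer $k_b=\lceil\log_2(2+sE(b))\rceil$ in unary;
3. for each regular block, its $s^{-2}$-anchor.

The root anchor, if there is one, takes $O(\log L)$ bits. The anchor of a child of $b$ takes $O(k_b)$ bits. For regular $b$ this follows from Lemma 7 with $E=2^{k_b}/s$. For irregular $b$ we have $\log s\le Ck_b$, and the anchor is written out in full.

A split block has $k_b\le CsE(b)$. By (9) and concavity of the logarithm, the split blocks of side $s$ therefore satisfy
$$\sum k_b\le C\min\Big(sM,\ \frac{L^2}{s^2}\log\big(2+s^3M/L^2\big)\Big).$$
Use the first bound for $s\le(L^2/M)^{1/3}$ and the second for larger $s$. The sum over all scales is $O(G)$. So the members of $\mathcal P$ have at most $e^{CG}$ codes, each with $O(G)$ leaves.

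Now move the vertices of $0.7\mathbb Z^2$ by independent vectors, uniform in $[-0.003,0.003]^2$. The cells become convex quadrilaterals of diameter at most $0.706\sqrt2<1$. Intersect them with the square and discard pieces with empty interior. This is our tiling.

Fix a code. Let $Z$ be the family of reference points of its non-empty leaves of side $s>1$, and give each such point $z$ the radius $\rho_z=s^{-2}$. Property (∗) applies to these leaves. Each has $O(s^2)$ reference points, so $\sum_z\rho_z\le CG$. Each unit disc contains $O(1)$ members of $Z$, since only $O(1)$ leaves come within distance 1 of it.

Call $z$ *ambiguous* if $D(z,\rho_z)$ meets an edge of the perturbed grid, and let $A$ be the number of ambiguous points. An unambiguous $z$ determines the tile of the nearby point of $P$. An ambiguous point leaves $O(1)$ choices, and so does a leaf of side 1. Hence at most $C_2^{G+A}$ combinations enclose a packing with this code, for an absolute constant $C_2$.

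The probability that $z$ is ambiguous is at most $C\rho_z$. To see this, take one of the $O(1)$ nearby edges, say a nearly horizontal one, and condition on the abscissae of its ends. The height of its line at the abscissa of $z$ is an affine combination of two independent uniform variables. One coefficient is at least $1/2$, so this height has bounded density.

The event that $z$ is ambiguous depends only on the grid vertices within distance 3 of $z$. We can thus divide $Z$ into $J=O(1)$ classes, within each of which the events are independent. By Hölder's inequality,
$$\mathbb E\,C_2^A\le\prod_{z\in Z}(1+CC_2^J\rho_z)^{1/J}\le e^{C'G}.$$
The codes do not depend on the tiling. Summing over them, the expected number of combinations enclosing a member of $\mathcal P$ is $e^{O(G)}$. By Markov's inequality, the tiling has the required property with probability at least $1-e^{-G}$. ∎

### 5.3. Overlapping squares

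*Proof of Theorem 3(b).* This time, split a block if it meets $P$, has side $s>1$, and is irregular. By (9), the number of blocks reached is at most
$$C\sum_{s=1,2,4,\dots}\min(M,L^2/s^2)\le CM\log(2+L^2/M).$$
We show that $O(1)$ bits per block suffice.

Link two leaves if they contain adjacent points of $P$. Linked leaves have sides within a factor of two. Otherwise the larger leaf $b$ is regular, and its disc $D(z_b,51s)$ contains the corresponding disc of the parent of the smaller leaf. That parent would be regular and would not have been split. It follows that each leaf has $O(1)$ candidates for a link.

Every connected component of non-empty leaves contains an irregular leaf, because its leftmost point of $P$ has waste greater than $e_0$ by Lemma 5. Such a leaf has side 1.

Record the subdivision, the types of the leaves, and a spanning forest of the links whose roots are the irregular non-empty leaves. In each root, record the points of $P$ to within $1/10$. Then record the 1-anchors along the forest. Each takes $O(1)$ bits: by Lemma 7 if its predecessor is regular, and because its block has side at most 2 otherwise.

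By (∗), the code determines a set within Hausdorff distance $1/10$ of $P$. Representatives of one point of $P$ are at most $0.2$ apart, and representatives of different points are at least $0.8$ apart. So one representative per point can be selected from the code alone. For each, take the square of side $0.7$ centred at a nearest point of $\frac12\mathbb Z^2$. These squares enclose $P$. ∎

### 5.4. The global procedure

Consider the following idealized column-by-column version of the procedure in [9]. Start with the empty combination, and extend each stored combination by every subset of the next column of tiles. Discard the result if it encloses no $d$-packing, or if (1) shows that the remaining columns cannot hold the missing points.

**COROLLARY.** *Fix $K'\ge0$, and let $f_n^*-K'/n\le d\le f_n^*$. On a suitable perturbed grid, this procedure examines $\exp(O(n^{2/3}))$ combinations in total.*

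*Proof.* After rescaling, $n\ge\delta L^2-CL$ by (2). The columns processed so far lie in a strip of some width $x$, and the others lie in a strip of width $L-x+O(1)$. A stored combination therefore encloses a packing of at least $\delta xL-CL$ points. By (6), its waste is $O(L)$. Theorem 3(a) bounds the number of stored combinations by $\exp(O(L^{4/3}))$. There are $O(L)$ columns, and each combination has $2^{O(L)}$ extensions. ∎

## 6. Summary and conclusions

At relative tolerance $K/\sqrt n$, no choice of a non-overlapping tiling and of accelerating devices brings the list of surviving combinations below $\exp(cn^{2/3})$ entries. A perturbed grid reaches this order for the whole procedure. Overlapping squares reduce the length to $\exp(O(\sqrt n\log n))$, and no system of regions gives a smaller order. Under the assumptions of Theorem 2, the same limits apply to the strip subproblems even when $f_n^*$ is known exactly.

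The results are asymptotic, and they count subproblems rather than the cost of solving each one. We claim no practical gain for $n$ near 30. The lower bounds concern explicit lists, so they do not apply to methods that store only the data along a separator, in the manner of [1]. For the half square with the exact cut-off value, they remain unproved outside the set of $n$ in Lemma 4.
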